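\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Remark}

\begin{document}

\title[Comparison of Functional Averages]{Higher Order Comparison of Functional Averages over Gaussian and Isotropic Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which inequalities between $\Tr f(A)$ and $\Tr f(B)$ remain true for the average $\Phi_f(A)=\E[\Tr f(HAH^*)]$. Here $A,B$ are positive semidefinite, $f$ is smooth with derivatives of polynomial growth, and $H$ is a complex Gaussian matrix, or any nonzero right unitarily invariant random matrix with all moments finite. We prove an exact formula for the derivatives of $\Phi_f$ with respect to the elementary symmetric polynomials of the eigenvalues. It implies that, among all spectra with prescribed $\Tr A,\ldots,\Tr A^{k-1}$, $k\geq2$, there is a best one and a worst one for the MIMO capacity and the MMSE, and that they depend neither on the signal to noise ratio nor on the ensemble. It also implies that the capacity is monotone under elementary symmetric dominance. Finally, majorization of order $k$ is preserved by all these ensembles if and only if $k\leq3$. Square Gaussian ensembles already give counterexamples for every $k\geq6$.
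\end{abstract}

\maketitle

\section{Introduction}

\noindent Random matrices enter wireless communications mostly through averages of their spectral statistics. Consider a channel $y=Hx+z$ with $n$ transmitting and $r$ receiving antennas, where $z$ is standard complex Gaussian noise and $x$ is Gaussian with covariance $A$. The matrix $A$ accounts for the power allocation and the transmit correlation. The ergodic mutual information \cite{Tel}, which we call the capacity, and the MMSE of a linear receiver (up to the additive constant $n-r$) are
$$
C(A)=\E\big[\Tr\log(I+HAH^*)\big],\qquad M(A)=\E\big[\Tr(I+HAH^*)^{-1}\big].
$$
Both are instances of
$$
\Phi_f(A)=\E\big[\Tr f(HAH^*)\big].
$$
For a square complex Gaussian $H$, Tucci and Vega \cite{TV} wrote $\Phi_f(A)$ as a sum of $n$ ratios of determinants, one for each hook Schur polynomial. Their formula evaluates the average, but it does not show which of two matrices has the larger one.

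The classical tool for that purpose is majorization. If $f''\geq0$ then $\Phi_f$ is Schur convex, so correlation lowers the capacity and raises the MMSE \cite{MOA,JB}. Now every derivative of $\log(1+x)$ and of $(1+x)^{-1}$ has constant sign, and majorization uses only the second. For instance, it cannot compare two different spectra with the same trace and the same Frobenius norm. It is therefore natural to ask which of the finer inequalities between $\Tr f(A)$ and $\Tr f(B)$ survive the average.

Much is known about these inequalities without the random matrix. Karlin and Novikoff \cite{KN} gave a sign change criterion for functions with $f^{(k)}\geq0$. Arnold \cite{Arn} and Kostov \cite{Kos} studied the extrema of a power sum when the preceding ones are fixed. The idea of differentiating with respect to the elementary symmetric polynomials is taken from Mitchison and Jozsa \cite{MJ,JM}, who applied it to the entropy and the subentropy; see also Sra \cite{Sra}. For matrices, Hein\"avaara \cite{Hei} proved that $t\mapsto\Tr f(tA+B)$ inherits the sign of $f^{(k)}$ when $A\geq0$. That result concerns straight lines, which do not keep the Frobenius norm fixed. Closest to our question are the preservation theorems of Soong \cite{So1,So2} for higher order convex orders under free additive and multiplicative convolution. They describe the limit $n\to\infty$.

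We work at finite size. Throughout, $H$ is an $r\times n$ complex random matrix that is \emph{isotropic}. By this we mean that $HU$ has the law of $H$ for every unitary $U$, that $\|H\|$ has all its moments, and that $H$ is not almost surely zero. This includes Gaussian matrices with arbitrary receive correlation, products of independent standard Gaussian matrices, and truncated Haar unitaries. We write $\cF$ for the smooth functions $f:[0,\infty)\to\R$ all of whose derivatives grow at most polynomially. The matrices $A,B$ are $n\times n$ and positive semidefinite.

Section \ref{prelim} collects some preliminaries. In Section \ref{deriv} we prove the main formula, Theorem \ref{main}. It says that, in the coordinates $\log e_j$, the gradient of $\Phi_f$ is an average of gradients of $\Tr f$, with respect to a probability law that does not depend on $f$. In Section \ref{higher} we deduce that the Karlin--Novikoff criterion of every order, and majorization of order three, carry over to $\Phi_f$. We also find the best and the worst spectrum with given moments. Section \ref{elem} treats elementary symmetric dominance. In Section \ref{counter} we show that majorization of order $k\geq4$ is not preserved in general, and that a matrix which is better at every signal to noise ratio without fading can be worse with Gaussian fading.

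\section{Symmetric Polynomials Preliminaries}\label{prelim}

\noindent Let $e_j$ and $p_j$ denote the elementary symmetric polynomials and the power sums. Near a point $x\in\R^k$ with distinct entries, $e_1,\ldots,e_k$ are coordinates. Differentiating the equation of which $x_i$ is a root gives
\begin{equation}\label{chain}
\frac{\partial x_i}{\partial e_j}=\frac{(-1)^{j-1}x_i^{k-j}}{\prod_{l\neq i}(x_i-x_l)}.
\end{equation}
Let $g[x_1,\ldots,x_k]$ be the divided difference of a smooth function $g$. It extends continuously to equal nodes, and it equals $g^{(k-1)}(\eta)/(k-1)!$ for some $\eta$ in their convex hull. By (\ref{chain}),
\begin{equation}\label{Tj}
T_jf(x):=e_j\frac{\partial}{\partial e_j}\sum_{i=1}^kf(x_i)=(-1)^{j-1}e_j(x)\,\big(t^{k-j}f'(t)\big)[x_1,\ldots,x_k].
\end{equation}
The last expression defines $T_jf$ on all of $[0,\infty)^k$. These derivatives are already present in \cite{TV}. Indeed, for $f(t)=t^m/m$ and $b<m$, the Pieri rule gives $\sum_{j>b}T_jf=(-1)^bs_{(m-b,1^b)}$, and these are the hook terms on which that formula is built.

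Let $\cW=\{d\in\R^n:d_1\geq\cdots\geq d_n\geq0\}$. A \emph{block} of a real vector is a maximal run of entries of the same sign, zeros being ignored. The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{blocks}
If $a\neq d$ are in $\cW$ and $p_j(a)=p_j(d)$ for $j<k$, then $a-d$ has at least $k$ blocks.
\end{lemma}

\begin{proof}
Let $I_i$ be the open interval with endpoints $a_i$ and $d_i$. If $i<l$ and $a_i-d_i$, $a_l-d_l$ have opposite signs, then $I_l$ lies to the left of $I_i$. Hence, if there are $q$ blocks, some polynomial $g$ of degree $q-1$ has the sign of $a_i-d_i$ on every $I_i$. Then $\sum_i\int_{d_i}^{a_i}g>0$, which is impossible if $q<k$.
\end{proof}

\noindent A matrix is \emph{totally positive} if all its minors are positive.

\begin{lemma}\label{tp}
{\rm(a)} The matrix $(\partial e_j/\partial d_i)_{j,i}$ is totally positive in the interior of $\cW$.

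{\rm(b)} Let $J$ be an $n\times q$ totally positive matrix, $y\neq0$ a row vector, and $\sigma_1,\ldots,\sigma_q$ alternating signs. If $\sigma_l(yJ)_l\leq0$ for all $l$, then there are $j_1<\cdots<j_q$ with $\sigma_ly_{j_l}<0$ for all $l$.
\end{lemma}

\begin{proof}
(a) By (\ref{chain}), the inverse matrix has entries $(-1)^{i+j}d_i^{n-j}/\prod_{l\neq i}|d_i-d_l|$. Each minor of $(d_i^{n-j})$ is a Vandermonde determinant times a Schur polynomial, and so is positive. Now apply Jacobi's formula for the minors of an inverse.

(b) Otherwise $y$ has $q'\leq q$ blocks, and their signs $\sigma'$ coincide with $q'$ consecutive $\sigma_l$. Keep those columns of $J$, and add the rows within each block with weights $|y_j|$. We obtain a square totally positive matrix $J'$ such that $z=\sigma'J'$ satisfies $\sigma'_lz_l\leq0$. Since $(J'^{-1})_{l1}$ has the sign $\sigma'_l\sigma'_1$, we get $1=\sigma'_1(zJ'^{-1})_1\leq0$, a contradiction.
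\end{proof}

\begin{theorem}[Gale and Nikaido {\cite[Theorem 3]{GN}}]\label{gn}
Let $F:[0,1]^q\to\R^q$ be a $C^1$ map whose Jacobian has positive principal minors everywhere. If $t\geq t'$ and $F(t)\leq F(t')$ coordinatewise, then $t=t'$.
\end{theorem}

\section{Derivatives of the Averages}\label{deriv}

\noindent By isotropy, $\Phi_f(A)$ is a symmetric function of the eigenvalues $d=(d_1,\ldots,d_n)$ of $A$, and we also write $\Phi_f(d)$. Let $D=\mathrm{diag}(d)$ and $X=H^*H$, and let $h_i$ be the columns of $H$. For $f\in\cF$ the average is $C^1$ in $d$, and
\begin{equation}\label{grad}
\partial_i\Phi_f(d)=\E\big[h_i^*f'(HDH^*)h_i\big].
\end{equation}

Fix a set $S$ of $k$ indices, which we relabel as $\{1,\ldots,k\}$. With $u_1,\ldots,u_n$ the standard basis of $\C^n$, define the unit vector
$$
\xi=\frac{1}{\sqrt{(k-1)!}}\sum_{c}u_{c(1)}\otimes\cdots\otimes u_{c(k)},
$$
where $c$ runs over the $(k-1)!$ permutations of $S$ that consist of a single cycle. Let $W=D^{1/2}XD^{1/2}$ have eigenvalues $\lambda_\alpha$ and orthonormal eigenvectors $v_\alpha$. Given $H$, choose
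$$
\Lambda=(\lambda_{\alpha_1},\ldots,\lambda_{\alpha_k})\quad\text{with probability}\quad|\langle v_{\alpha_1}\otimes\cdots\otimes v_{\alpha_k},\xi\rangle|^2 .
$$
Equivalently, $\E\prod_lg_l(\Lambda_l)=\E\langle\xi,(g_1(W)\otimes\cdots\otimes g_k(W))\xi\rangle$.

\begin{theorem}\label{main}
Let $d\in[0,\infty)^n$ and assume that the entries of $d_S=(d_i)_{i\in S}$ are distinct. Use $e_j=e_j(d_S)$ as coordinates for $d_S$, keeping the other eigenvalues fixed. Then for every $f\in\cF$ and $1\leq j\leq k$,
\begin{equation}\label{formula}
e_j\frac{\partial\Phi_f}{\partial e_j}(d)=\E\big[T_jf(\Lambda)\big].
\end{equation}
\end{theorem}

\begin{proof}
We begin with polynomials $f$. Both sides are then continuous in $d$, so we may assume that $D$ is invertible. Both sides vanish for constants. We treat all the other monomials at once through the formal power series in $s$
$$
G(A)=\E\big[\log\det(I+sXA)\big]=\sum_{m\geq1}\frac{(-1)^{m-1}s^m}{m}\,\E\big[\Tr(XA)^m\big].
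$$
On positive semidefinite matrices, $\E[\Tr(XA)^m]$ is a polynomial in the coefficients of $\det(I+\gamma A)$. This is a polynomial identity in the entries of $A$, so it holds for all complex matrices. We may therefore differentiate along matrices that are not Hermitian.

Fix a cycle $c$ and put
$$
N=\sum_{i=1}^kt_i\,u_{c(i)}u_i^*,\qquad\tau=(-1)^{k-1}t_1\cdots t_k,\qquad A_t=D(I+yN)(I+N)^{-1},
$$
where $y$ is a parameter and $t$ is small. Let $P(\gamma)=\prod_{i\leq k}(1+\gamma d_i)$. Only the identity and the cycle $c$ contribute to the following determinants, so that
$$
\det(I+\gamma A_t)=\frac{\det\big(I+\gamma D+(I+y\gamma D)N\big)}{\det(I+N)}=\frac{P(\gamma)+\tau P(y\gamma)}{1+\tau}\prod_{i>k}(1+\gamma d_i).
$$
Thus passing from $D$ to $A_t$ multiplies $e_j$ by $(1+\tau y^j)/(1+\tau)$. Hence $G(A_t)$ depends on $t$ only through $\tau$, and
\begin{equation}\label{first}
G(A_t)=G(D)+\tau\sum_{j=1}^k(y^j-1)\,e_j\frac{\partial G}{\partial e_j}+O(\tau^2).
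\end{equation}

On the other hand, let $Z=(I+sXD)^{-1}(I+ysXD)$. Then $(I+sXA_t)(I+N)=(I+sXD)(I+ZN)$, and therefore
\begin{equation}\label{second}
G(A_t)=G(D)-\log(1+\tau)+\E\big[\log\det(I+ZN)\big].
\end{equation}
The coefficient of $t_1\cdots t_k$ in $\log\det(I+ZN)$ comes from $(-1)^{k-1}\Tr(NZ)^k/k$. Grouping the orderings of $t_1,\ldots,t_k$ into cyclic orders $c'$, we find that it equals
$$
(-1)^{k-1}\sum_{c'}\prod_{i=1}^kZ_{i,\,c(c'(i))}=(-1)^{k-1}\sum_{c'}\prod_{i=1}^kZ_{c'(i),\,c(i)},
$$
where in the second sum we replaced $c'$ by its inverse. We compare (\ref{first}) with (\ref{second}). Since (\ref{first}) does not depend on $c$, we may average over $c$, and we obtain
$$
1+\sum_{j=1}^k(y^j-1)\,e_j\frac{\partial G}{\partial e_j}=\E\langle\xi,Z^{\otimes k}\xi\rangle .
$$
Now $Z=D^{-1/2}(I+sW)^{-1}(I+ysW)D^{1/2}$, and $\xi$ is an eigenvector of $(D^{1/2})^{\otimes k}$. So the right hand side is $\E\prod_l(1+ys\Lambda_l)/(1+s\Lambda_l)$. Taking the coefficient of $y^j$ gives
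$$
e_j\frac{\partial G}{\partial e_j}=\E\Bigg[\frac{s^je_j(\Lambda)}{\prod_l(1+s\Lambda_l)}\Bigg].
$$
The expression in brackets is $T_jf(\Lambda)$ for $f(x)=\log(1+sx)$. The coefficients of $s^m$ now give (\ref{formula}) for all monomials.

Next let $f\in\cF$. If $H$ is bounded, approximate $f$ by polynomials in the $C^k$ norm on an interval containing all the spectra. Both sides converge, by (\ref{Tj}) and (\ref{grad}). In general, apply this to $H1_{\{\|H\|\leq R\}}$ and let $R\to\infty$ by dominated convergence.
\end{proof}

\noindent For $j\leq n$, let $\kappa_j$ be the coefficient of $p_j$ when $\Phi_{x^j}$ is written as a polynomial in $p_1,\ldots,p_j$. We have $\partial p_j/\partial e_j=(-1)^{j-1}j$, and $\partial p_l/\partial e_j=0$ for $l<j$. So (\ref{formula}) with $f(x)=x^j$ gives
\begin{equation}\label{kappa}
\E[e_j(\Lambda)]=\kappa_j\,e_j(d_S)\quad(j\leq k),\qquad\text{and in particular}\qquad\kappa_k=\E\langle\xi,X^{\otimes k}\xi\rangle .
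\end{equation}
Moreover $\kappa_k>0$. Indeed, by isotropy no column of $H$ vanishes, almost surely on the event $H\neq0$. On that event $H^{\otimes k}\xi\neq0$, because its inner product with $w^{\otimes k}$ is a positive multiple of $\prod_{i\leq k}w^*h_i$.

Define
$$
\cD_S=\sum_{i\in S}\frac{1}{\prod_{l\in S\setminus\{i\}}(d_i-d_l)}\,\partial_i=(-1)^{k-1}\frac{\partial}{\partial e_k}.
$$
For $k=2$, the inequality $\cD_S\Phi_f\geq0$ is the Schur--Ostrowski condition. The case $j=k$ of Theorem \ref{main} extends it to every order.

\begin{cor}\label{ostrowski}
If $f\in\cF$ and the entries of $d_S$ are distinct and positive, then
$$
\cD_S\Phi_f(d)=\frac{\E\big[e_k(\Lambda)\,f'[\Lambda_1,\ldots,\Lambda_k]\big]}{e_k(d_S)} .
$$
This is $\kappa_k/(k-1)!$ times an average of values of $f^{(k)}$. In particular, it is nonnegative if $f^{(k)}\geq0$ and positive if $f^{(k)}>0$.
\end{cor}

\begin{obs}
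For the $n\times n$ Gaussian matrix with independent standard complex entries and $k\leq n$, it is shown in the proof of the main theorem of \cite{TV} that
$$
\Phi_{x^k}=\sum_{b=0}^{k-1}(-1)^b\frac{(n+k-b-1)!}{(n-b-1)!}\,s_{(k-b,1^b)}.
$$
The coefficient of $p_k$ in $s_{(k-b,1^b)}$ is $(-1)^b/k$. Summing over $b$,
\begin{equation}\label{gauss}
\kappa_k=(k-1)!\,\bigg[\binom{n+k}{k+1}-\binom{n}{k+1}\bigg].
\end{equation}
\end{obs}

\section{Higher Order Majorization}\label{higher}

\noindent Let $a,b\in\cW$ be the spectra of $A$ and $B$. We write $A\succeq_kB$, or $a\succeq_kb$, if $\Tr f(A)\geq\Tr f(B)$ for every $f\in\cF$ with $f^{(k)}\geq0$. For $k\geq2$, Taylor's formula shows that this is equivalent to
$$
p_j(a)=p_j(b)\ \ (j<k)\qquad\text{and}\qquad\sum_i(a_i-t)_+^{k-1}\geq\sum_i(b_i-t)_+^{k-1}\ \ (t\in\R).
$$
The case $k=2$ is majorization. We say that $H$ \emph{preserves} $\succeq_k$ if $A\succeq_kB$ implies $\Phi_f(A)\geq\Phi_f(B)$ for all these $f$.

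We first describe how to move $k$ eigenvalues. Let $d\in\cW$ and $i_1<\cdots<i_k$, and put $x_l=d_{i_l}$ and $x_{k+1}=0$. Call this tuple \emph{raising} if $x_l>x_{l+1}$ for every even $l\leq k$, and \emph{lowering} if $x_l>x_{l+1}$ for every odd $l\leq k$.

For a raising tuple, replace the $x_l$ by the roots of $\prod_l(x-x_l)=\epsilon$. The only possible ties are $x_{2l-1}=x_{2l}$, and the product is positive on both sides of such a double root. So for small $\epsilon>0$ the new roots are distinct and positive. Those of odd rank move up and those of even rank move down. The power sums $p_1,\ldots,p_{k-1}$ do not change, and $d/d\epsilon=\cD_S$. By Corollary \ref{ostrowski}, \emph{this move strictly increases $\Phi_f$ when $f^{(k)}>0$.} For a lowering tuple we use $-\epsilon$, and $\Phi_f$ strictly decreases.

Such tuples are found as follows:
\begin{equation}\label{signs}
\begin{gathered}
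\text{if $a\in\cW$ and $a-d$ has the signs $+,-,+,\ldots$ at $i_1<\cdots<i_k$,}\\
\text{then this tuple is raising for $d$.}
\end{gathered}
\end{equation}
Indeed, $d_{i_l}>a_{i_l}\geq a_{i_{l+1}}>d_{i_{l+1}}$ for even $l<k$, and $d_{i_k}>a_{i_k}\geq0$ if $k$ is even. In the same way, the signs $-,+,-,\ldots$ give a lowering tuple.

\begin{theorem}\label{cut}
Let $H$ be isotropic and let $f\in\cF$ satisfy $f^{(k)}\geq0$. Then $\Phi_f(A)\geq\Phi_f(B)$ in each of the following cases.
\begin{itemize}
\item[(a)] $\Tr A^j=\Tr B^j$ for $j<k$, and $a-b$ has exactly $k$ blocks, the first one positive.
\item[(b)] $k\leq3$ and $A\succeq_kB$.
\end{itemize}
\end{theorem}

\begin{proof}
Adding a small multiple of $x^k$ and taking a limit, we may assume that $f^{(k)}>0$.

(a) Consider the compact set of $d\in\cW$ that have the given power sums and have each $d_i$ between $a_i$ and $b_i$. Let $d$ maximize $\Phi_f$ on it, and suppose that $d\neq a$. The nonzero entries of $a-d$ have the same signs as those of $a-b$. By Lemma \ref{blocks} they form exactly $k$ blocks, the first one positive. By (\ref{signs}) we can increase $\Phi_f$ by moving $k$ entries of $d$ slightly towards those of $a$. The result stays between the bounds $\min(a_i,b_i)$ and $\max(a_i,b_i)$. It still does so after sorting, since these bounds are sorted. This is a contradiction, so $d=a$.

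(b) For $k=1$ use (\ref{grad}). For $k=2$ the function $\Phi_f$ is convex and symmetric, hence Schur convex. Let $k=3$, let $d$ maximize $\Phi_f$ on the compact set $\{d\in\cW:a\succeq_3d\}$, and suppose that $d\neq a$. The function
$$
g(t)=\sum_i(a_i-t)_+^2-\sum_i(d_i-t)_+^2
$$
is nonnegative, $C^1$, compactly supported and not identically zero. Let $(u,v)$ be the leftmost component of $\{g>0\}$. The step function $g''/2=\#\{a_i>t\}-\#\{d_i>t\}$ can jump upwards only at an entry of $d$, and by at most its multiplicity.

This step function vanishes to the left of $u$. Since $g=g'=0$ at $u$ and $v$, it is at least $1$ just after $u$ and just before $v$, and at most $-1$ somewhere in between. Hence $d$ has three entries with $u=x_3<x_2\leq x_1<v$, and they form a raising tuple. The move replaces $g$ by $g-g_\epsilon$, where
$$
g_\epsilon(t)=\sum_{l=1}^3(t-x_l)_+^2-\sum_{l=1}^3(t-x_l(\epsilon))_+^2 .
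$$
This function vanishes outside $[u,x_1(\epsilon)]$ and tends to zero uniformly. On a fixed interval to the right of $u$ we have $g_\epsilon\leq(t-u)^2\leq g$. Thus $g_\epsilon\leq g$ everywhere for small $\epsilon$. The move therefore stays in the set and increases $\Phi_f$, a contradiction.
\end{proof}

\noindent The same moves solve the extremal problem with prescribed moments.

\begin{theorem}\label{extremal}
Let $2\leq k\leq n$, and let $V$ be a nonempty set obtained by prescribing $p_1,\ldots,p_{k-1}$ in $\cW$. Exactly one point $d^+\in V$ has no raising tuple, and exactly one point $d^-\in V$ has no lowering tuple. For every isotropic $H$ and every $f\in\cF$ with $f^{(k)}\geq0$,
$$
\Phi_f(d^-)\leq\Phi_f(d)\leq\Phi_f(d^+)\qquad(d\in V).
$$
If $f^{(k)}>0$, these are the only minimizer and the only maximizer.
\end{theorem}

\begin{proof}
The set $V$ is compact. If $f^{(k)}>0$, a maximizer of $\Phi_f$ has no raising tuple. Given two different points of $V$, one of their two differences starts with a positive block. By Lemma \ref{blocks} and (\ref{signs}), one of the two points then has a raising tuple. So $d^+$ exists, is unique, and is the only maximizer. The argument for $d^-$ is the same, and the case $f^{(k)}\geq0$ follows by a limit.
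\end{proof}

\begin{cor}
For odd $k$, the point $d^+$ is the unique maximizer of the capacity and the unique minimizer of the MMSE on $V$, while $d^-$ is the unique worst point for both. For even $k$ the roles are exchanged. These points do not depend on $r$, on the signal to noise ratio, or on the isotropic law of $H$.
\end{cor}

\noindent The points are read off from the definition. With parameters $\alpha\geq\beta\geq\gamma\geq0$ fitted to the moments, and some of the repeated strings possibly empty, they have the forms
$$
\begin{array}{lll}
k=3:&d^+=(\alpha,\beta,\ldots,\beta),&d^-=(\alpha,\ldots,\alpha,\beta,0,\ldots,0),\\[2pt]
k=4:&d^+=(\alpha,\beta,\ldots,\beta,\gamma,0,\ldots,0),&d^-=(\alpha,\ldots,\alpha,\beta,\gamma,\ldots,\gamma).
\end{array}
$$
Thus, among the correlation matrices with a given Frobenius norm, the one whose off-diagonal entries are equal and nonnegative has the largest capacity and the smallest MMSE.

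As an example, take the $3\times3$ Gaussian ensemble, for which $\kappa_3=30$. If $A$ and $B$ have the same trace and Frobenius norm, their characteristic polynomials differ by a constant. Integrating Corollary \ref{ostrowski} in this constant gives
$$
\Phi_f(A)-\Phi_f(B)=15\,(\det A-\det B)\,f'''(\eta)\qquad\text{for some }\eta\geq0 .
$$

\section{Elementary Symmetric Dominance}\label{elem}

\noindent Write $A\succeq_EB$ if $e_j(a)\geq e_j(b)$ for $1\leq j\leq n$. Theorem \ref{main} controls the derivatives of $\Phi_f$ in the $e_j$. However, the segment between two polynomials with real roots may leave the set of such polynomials, and so we need the following criterion.

\begin{lemma}\label{path}
Let $\Psi$ be continuous on $\cW$ and $C^1$ in its interior, with $w_j=\partial\Psi/\partial e_j\geq0$ there for all $j$. If $a\succeq_Eb$, then $\Psi(a)\geq\Psi(b)$.
\end{lemma}

\begin{proof}
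Increase all the entries of $a$ slightly, making them distinct, and then perturb $b$. By continuity we may thus assume that $a$ and $b$ are interior points. Adding a small multiple of $\sum_je_j$ to $\Psi$, we may also assume that $w_j>0$.

For an interior point $d$, write $a-d=z_1+\cdots+z_q$, where $z_l$ is the restriction of $a-d$ to its $l$-th block and has sign $\sigma_l$. Let $\cQ(d)$ be the cube of points $d(t)=d+\sum_lt_lz_l$ with $t\in[0,1]^q$. This cube lies in the interior of $\cW$. To see this, attach each zero entry of $a-d$ to a neighboring block. Within a block, $d(t)$ is a convex combination of $d$ and $a$. Across two consecutive blocks, the gap is at least that of $d$ or at least that of $a$. Note also that $\cQ(d)\subset\cQ(b)$ whenever $d\in\cQ(b)$.

Let $d$ maximize $\Psi$ on the compact set $\{d\in\cQ(b):a\succeq_Ed\}$, which contains $b$. It suffices to show that $d=a$, so suppose otherwise. By Lemma \ref{tp}(a) and multilinearity, the map $t\mapsto(e_j(d(t)))_j$ has Jacobian $J(t)\,\mathrm{diag}(\sigma)$ with $J(t)$ totally positive.

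The Fritz John conditions at $t=0$ provide $\mu_0,\ldots,\mu_n\geq0$, not all zero, with two properties. For $j\geq1$ we have $\mu_j=0$ unless $e_j(d)=e_j(a)$. Also, the vector $y_j=\mu_0w_j-\mu_j$ satisfies $\sigma_l(yJ(0))_l\leq0$ for all $l$. Since $d\neq a$, some constraint is slack, and it follows that $y\neq0$. Lemma \ref{tp}(b) now gives $j_1<\cdots<j_q$ with $\sigma_ly_{j_l}<0$.

Put $F_l(t)=\sigma_le_{j_l}(d(t))$. If $\sigma_l=1$, then $\mu_{j_l}>0$ and so $e_{j_l}(a)=e_{j_l}(d)$. If $\sigma_l=-1$, we use $e_{j_l}(a)\geq e_{j_l}(d)$. In both cases $F_l(1,\ldots,1)\leq F_l(0)$. The principal minors of the Jacobian of $F$ are minors of $J(t)$, hence positive. This contradicts Theorem \ref{gn}.
\end{proof}

\begin{theorem}\label{eorder}
Let $H$ be isotropic and $f\in\cF$. If $\Tr f$ is nondecreasing for $\succeq_E$ on the $n\times n$ positive semidefinite matrices, then so is $\Phi_f$. In particular, $A\succeq_EB$ implies $C(A)\geq C(B)$.
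\end{theorem}

\begin{proof}
The hypothesis gives $T_jf\geq0$ at points with distinct positive entries, and by continuity on all of $[0,\infty)^n$. Apply Theorem \ref{main} with $k=n$, and then Lemma \ref{path}. For the capacity, note that $\Tr\log(I+A)=\log(1+e_1+\cdots+e_n)$.
\end{proof}

\noindent Since each $e_j$ is Schur concave, this contains the Schur concavity of the capacity. It also compares $(4,1,1)$ with $(3,3,0)$, neither of which majorizes the other.

\section{Counterexamples}\label{counter}

\noindent We now show that Theorem \ref{cut}(b) is sharp, and that the coefficientwise hypothesis in Theorem \ref{eorder} cannot be replaced by a pointwise one. Both facts have the same cause: the numbers $\kappa_j$ are positive, but they are not the moments of a positive measure. Let $G_m$ be the $m\times m$ standard complex Gaussian matrix, and let $V_m$ consist of the first $m-1$ rows of an $m\times m$ Haar unitary.

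\begin{lemma}\label{hankel}
For $V_m$ with $m\geq3$, and for $G_m$ with $m\geq5$, there is a polynomial $R(\gamma)=\sum_{j=1}^m\rho_j\gamma^{j-1}$, positive on $[0,\infty)$ and with $\rho_m>0$, such that $\sum_j\rho_j\kappa_j<0$.
\end{lemma}

\begin{proof}
Let $\ell$ be the linear functional with $\ell(\gamma^{j-1})=\kappa_j$. It suffices to find a real polynomial $Q$ with $\deg Q^2<m$ and $\ell(Q^2)<0$, and then to take $R=Q^2+\epsilon(1+\gamma^{m-1})$.

For $V_m$ we have $X=I-vv^*$, with $v$ uniform on the unit sphere. The variables $\omega_i=|v_i|^2$ satisfy $\E[\omega_1\cdots\omega_j]=(m-1)!/(m+j-1)!$. By (\ref{kappa}),
$$
\kappa_1=\E[1-\omega_1],\quad\kappa_2=\E\prod_{i\leq2}(1-\omega_i),\quad\kappa_3=\E\Big[\prod_{i\leq3}(1-\omega_i)-\omega_1\omega_2\omega_3\Big].
$$
Hence
$$
\kappa_1\kappa_3-\kappa_2^2=-\frac{2m+1}{m(m+1)^2(m+2)}<0,
$$
and $Q=\kappa_1\gamma-\kappa_2$ works.

For $G_m$, Equation (\ref{gauss}) gives
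$$
(\kappa_1,\ldots,\kappa_5)=(m,\ m^2,\ m^3+m,\ m^4+5m^2,\ m^5+15m^3+8m).
$$
With $\zeta=\gamma-m$, the values of $\ell/m$ at $1,\zeta,\ldots,\zeta^4$ are $1,\,0,\,1,\,2m,\,m^2+8$. So $Q=\zeta^2-2m\zeta-1$ has $\ell(Q^2)=m(7-3m^2)<0$.
\end{proof}

\begin{theorem}
For $H=G_n$ with $n\geq5$, there are positive definite $A,B$ such that $\det(I+\gamma A)>\det(I+\gamma B)$ for every $\gamma>0$, and yet $C(A)<C(B)$.
\end{theorem}

\begin{proof}
Let $B=\delta\,\mathrm{diag}(1,\ldots,n)$, so that $\Lambda$ scales linearly with $\delta$. By Theorem \ref{main} and (\ref{kappa}),
$$
\frac{\partial C}{\partial e_j}(B)=\frac{1}{e_j(b)}\,\E\Bigg[\frac{e_j(\Lambda)}{\prod_l(1+\Lambda_l)}\Bigg]\longrightarrow\kappa_j\qquad(\delta\to0).
$$
Take $R$ from Lemma \ref{hankel} and fix $\delta$ with $\sum_j\rho_j\,\partial C/\partial e_j<0$. Define the spectrum of $A$ by $\det(I+\gamma A)=\det(I+\gamma B)+\epsilon\gamma R(\gamma)$. For small $\epsilon>0$ it is real and positive, and $C(A)<C(B)$.
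\end{proof}

\begin{theorem}\label{sharp}
The ensemble $V_{2k-2}$ does not preserve $\succeq_k$ if $k\geq4$, and $G_{2k-2}$ does not preserve it if $k\geq6$. Consequently, $\succeq_k$ is preserved by all isotropic ensembles if and only if $k\leq3$.
\end{theorem}

\begin{proof}
Put $m=k-1$. Let $H$ be $V_{2m}$ or $G_{2m}$, and let $\widetilde H$ be $V_m$ or $G_m$ accordingly. Let $\kappa_j$ and $R$ be as in Lemma \ref{hankel} for $\widetilde H$, and put $P(t)=\sum_j\rho_jt^{m-j}$. This polynomial is positive on $[0,\infty)$ and has leading coefficient $\rho_1>0$. Choose a smooth probability density $\theta$ supported so close to $1$ that
\begin{equation}\label{neg}
\sum_{j=1}^m\rho_j\kappa_j\int t^{m-j}\theta(t)\,dt<0 .
\end{equation}
Let $f\in\cF$ satisfy $f'(x)=\int(t-x)_+^{m-1}\theta(t)\,dt$. Then $(-1)^mf^{(k)}\geq0$.

\smallskip
\noindent\emph{Step 1: a curve that is monotone for $\succeq_k$.} For $1\leq i\leq m$ put $d_i=\delta i$ and $d_{m+i}=Li$, with $\delta$ small and $L$ large. Any $m$ distinct translates of $t^{m-1}$ form a basis of the polynomials of degree less than $m$. So we can define $z\in\R^{2m}$ and a spline $\psi$ by
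$$
\sum_{i\leq m}z_i(t-d_i)^{m-1}=P(t)=-\sum_{i>m}z_i(t-d_i)^{m-1},\qquad\psi(t)=\sum_{i=1}^{2m}z_i(t-d_i)_+^{m-1}.
$$
The spline vanishes outside $(\delta,mL)$ and equals $P$ on $[m\delta,L]$. We claim that it is positive on all of $(\delta,mL)$. Recall that a spline of degree $q$ with $q+2$ simple knots and compact support is a multiple of the B-spline, which is positive between its extreme knots \cite{dB}.

As $\delta\to0$, the coefficients of $\psi(\delta t)$ on $[1,m]$ converge to those of the spline with knots $1,\ldots,m$ that equals $0$ on the left and $P(0)$ on the right. The derivative of this limit is a positive multiple of a B-spline, so the limit is positive on $(1,m]$. As $L\to\infty$, the $z_{m+i}$ converge, and $L^{1-m}\psi(Lt)$ converges on $[1,m]$ to a positive multiple of the B-spline with knots $0,\ldots,m$. On its first and last knot intervals $\psi$ is a multiple of a single power, so positivity also persists up to the two ends. This proves the claim.

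Since $\sum_iz_id_i^{j-1}=0$ for $1\leq j\leq m$, the vector $z$ is tangent to the manifold on which $p_1,\ldots,p_{k-1}$ are constant. Take a smooth curve $d(\epsilon)$ in this manifold with $d(0)=d$ and $d'(0)=z$. The spline $\psi_\epsilon$ built from $d(\epsilon)$ and $d'(\epsilon)$ is nonnegative for small $\epsilon$, by continuity and the same remark about the end intervals. By Taylor's formula, for all $g\in\cF$,
$$
\frac{d}{d\epsilon}\sum_ig(d_i(\epsilon))=\frac{(-1)^m}{(m-1)!}\int g^{(k)}(t)\,\psi_\epsilon(t)\,dt .
$$
Thus $\Tr g$ is nondecreasing along the curve whenever $(-1)^mg^{(k)}\geq0$. If $H$ preserved $\succeq_k$, then $\Phi_f$ would be nondecreasing too. It therefore suffices to show that $\sum_iz_i\partial_i\Phi_f(d)<0$.

\smallskip
\noindent\emph{Step 2: the limit $L\to\infty$.} Split $H=(H_1\ H_2)$ into two groups of $m$ columns. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $H_2$, and let $Y=\Pi H_1\mathrm{diag}(d_1,\ldots,d_m)H_1^*\Pi$. Block inversion shows that $(I+HDH^*)^{-1}\to\Pi(I+Y)^{-1}\Pi$. As $f'$ is continuous and vanishes for large arguments, $f'(HDH^*)\to\Pi f'(Y)\Pi$ boundedly. By (\ref{grad}), $\partial_i\Phi_f\to0$ for $i>m$. For $i\leq m$, it converges to the corresponding derivative for the ensemble $\Pi H_1$.

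These derivatives depend only on the law of $H_1^*\Pi H_1$, which is that of $\widetilde H^*\widetilde H$. In the Gaussian case this holds because $\Pi$ has rank $m$ and is independent of $H_1$. In the other case, $H_1^*\Pi H_1$ is a Schur complement of $I-vv^*$ and equals $I-\tilde v\tilde v^*/\|\tilde v\|^2$, where $\tilde v$ is the first half of $v$. Write $\widetilde\Phi_f$ for the average over $\widetilde H$. The $z_{m+i}$ stay bounded, and so
$$
\lim_{L\to\infty}\sum_{i=1}^{2m}z_i\partial_i\Phi_f(d)=\sum_{i=1}^mz_i\partial_i\widetilde\Phi_f(d_1,\ldots,d_m).
$$

\smallskip
\noindent\emph{Step 3: the limit $\delta\to0$.} By Newton's interpolation formula, the last sum is
$$
\sum_{j=1}^mc_j\,\cD_{\{1,\ldots,j\}}\widetilde\Phi_f,\qquad c_j=\sum_{i\leq m}z_i\prod_{l<j}(d_i-d_l).
$$
The definition of $z$ gives $\sum_{i\leq m}z_id_i^{j-1}=(-1)^{j-1}\rho_j/\binom{m-1}{j-1}$ for every $\delta$. Hence $c_j$ converges to this number. By Corollary \ref{ostrowski} and (\ref{kappa}),
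$$
\cD_{\{1,\ldots,j\}}\widetilde\Phi_f\longrightarrow\kappa_j\frac{f^{(j)}(0)}{(j-1)!}=(-1)^{j-1}\binom{m-1}{j-1}\kappa_j\int t^{m-j}\theta(t)\,dt .
$$
So the sum converges to the negative number (\ref{neg}). Choosing first $\delta$ small and then $L$ large gives the counterexample. The last assertion follows from this and Theorem \ref{cut}(b).
\end{proof}

\section{Conclusion}

\noindent In the coordinates $\log e_j$, the gradient of $\E[\Tr f(HAH^*)]$ is an average of gradients of $\Tr f$. For complex isotropic ensembles and $f\in\cF$, this carries the Karlin--Novikoff criterion, majorization of order three and elementary symmetric dominance over to the average. It also identifies the best and the worst spectrum with given moments. Majorization of order four or more is not preserved in general. For the square Gaussian ensemble alone, we have not decided the orders $k=4$ and $k=5$.

\end{document}
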